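# Deciding the Tightness of Shannon's Capacity Bounds for Two-Way Channels Is $\Pi_2^p$-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Song, Alajaji, and Linder proved that Shannon's inner and outer bounds for a two-way channel (TWC) coincide if one direction has a common optimal input distribution and the other has state-invariant mutual information. We establish limits on extending this result. For finite-alphabet TWCs with rational transition probabilities, deciding whether the bounds coincide is shown to be $\Pi_2^p$-hard, even if either hypothesis is retained. Distinguishing equality from a gap of at least $\epsilon$ is $\Pi_2^p$-complete when $\epsilon$ is given in binary, and NP-complete when $1/\epsilon$ is given in unary. Hence, unless the polynomial hierarchy collapses, tightness is not characterized by any stable, efficiently evaluated condition of the form "some choice works for all inputs." Unconditionally, we construct TWCs with $O(n)$ input symbols and coinciding bounds for which one user needs $2^n$ input distributions to obtain the exact capacity region. Under the invariance hypothesis, this is the worst case up to a constant factor in the exponent.

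## I. Introduction

The basic single-letter estimates of the capacity region of a discrete memoryless two-way channel (TWC) are due to Shannon [1]. His inner bound uses independent inputs, and his outer bound evaluates the same expressions under dependent inputs. Both can be improved in general [2], [3]. When they agree, however, the capacity region is known and adaptive coding cannot enlarge it. We call such a channel *tight*.

Sufficient conditions for tightness were given by Shannon [1] and by Chaaban, Varshney, and Alouini [4]; see also [5]. Weng, Song, Alajaji, and Linder [6], [7] generalized them by treating each direction as a channel with state. Their conditions ask for *one* distribution of user 1 that performs well against *all* competing inputs, and this distribution then serves the entire capacity region. The conditions are not necessary: the push-to-talk channels of [8] require time sharing between two transmissions. The computational cost of checking the conditions is raised in [6] and addressed in [9]. One may therefore ask whether a short list of distributions always suffices for a tight channel, and whether some condition of the same logical form captures every tight channel.

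This paper answers the first question negatively, with a matching exponential upper bound under the invariance hypothesis of [6] (Theorems 1 and 2). For rational TWCs whose alphabets are part of the input, we then show that tightness is $\Pi_2^p$-hard and determine the complexity of two gap versions (Theorems 3 and 4). Unless the polynomial hierarchy collapses, this gives a negative answer to the second question for conditions that are stable and efficiently evaluated (Theorem 5). The lower bounds hold even when one direction is entirely free of interference.

The closest earlier result is that of Leditzky, Alhejji, Levin, and Smith [10], who proved that computing the capacity region of a multiple-access channel is NP-hard. We borrow their device of a channel that becomes noisy when the users lose a game; see also [11]. Theorem 4 adapts this idea to TWCs. NP-hardness does not exclude conditions of the form used in [6], and reaching the second level of the hierarchy takes another ingredient. We construct a one-way channel that makes the optimal input run through all $2^n$ sign patterns along the boundary of the capacity region. The slope of the boundary then acts as $n$ universal quantifiers. This construction is inspired by the exponentially long solution paths known in parametric optimization [12]–[14].

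Section II fixes notation and recalls earlier results. Section III gives the constructions and the lower bounds. Section IV relates them to the known conditions and gives examples, and Section V concludes.

## II. Preliminaries

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $(x)_+=\max\{x,0\}$. User $j$ of a TWC $P_{Y_1,Y_2|X_1,X_2}$ sends $X_j\in\mathcal X_j$ and receives $Y_j\in\mathcal Y_j$. All alphabets are finite. For an input distribution $P$ on $\mathcal X_1\times\mathcal X_2$, put

$$I_1=I(X_1;Y_2|X_2),\qquad I_2=I(X_2;Y_1|X_1),\qquad \mathcal R(P)=[0,I_1]\times[0,I_2].$$

The outer bound $\mathcal C_O$ is the closed convex hull of all the sets $\mathcal R(P)$. The inner bound $\mathcal C_I$ is defined likewise with product inputs $P=P_1P_2$ only. The capacity region lies between them [1].

Let $\sigma_O(\lambda)$ and $\sigma_I(\lambda)$ be the maxima of $\lambda I_1+(1-\lambda)I_2$ over all inputs and over product inputs, respectively. The *gap* is

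$$\Gamma=\max_{0\le\lambda\le1}\,[\sigma_O(\lambda)-\sigma_I(\lambda)].$$

By convexity, the TWC is tight if and only if $\Gamma=0$.

Write $f_{x_2}(P_1)$ for the mutual information of the channel $P_{Y_2|X_1,X_2=x_2}$ under input $P_1$. Similarly, write $g_{x_1}(P_2)$ for that of $P_{Y_1|X_1=x_1,X_2}$ under $P_2$.

**Proposition 1 ([6, Theorem 1]).** *Suppose that*

*(i) some $P_1^*$ maximizes $f_{x_2}$ for every $x_2$, and*

*(ii) the function $g_{x_1}$ is the same for every $x_1$.*

*Then $\mathcal C_I=\mathcal C_O=\overline{\mathrm{co}}\,\bigcup_{P_2}\mathcal R(P_1^*P_2)$.*

We study two classes, each retaining a strengthened form of one hypothesis.

- The class $\mathfrak F$ consists of the TWCs for which $P_{Y_1|X_1,X_2}$ does not depend on $x_1$. These satisfy (ii).
- The class $\mathfrak M$ consists of the TWCs for which the $f_{x_2}$ have a common maximizer and the $g_{x_1}$ also have one. These satisfy (i) in both directions.

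**Definition 1.** The *list size* $\kappa$ of a tight TWC is the least cardinality of a set $\mathcal L$ of distributions on $\mathcal X_1$ such that

$$\mathcal C_O=\overline{\mathrm{co}}\bigcup_{P_1\in\mathcal L}\ \bigcup_{P_2}\mathcal R(P_1P_2).$$

Under Proposition 1, $\kappa=1$.

**Definition 2.** An instance of TIGHTNESS is a TWC, given as a table of rational numbers in binary, and a rational $\epsilon\in(0,1)$. It is a yes-instance if $\Gamma=0$ and a no-instance if $\Gamma\ge\epsilon$. One of the two is promised to hold.

A problem is in $\Pi_2^p$ if its yes-instances are distinguished by a statement "for all $\alpha$ there exists $\beta$ such that a polynomial-time test accepts," with strings $\alpha,\beta$ of polynomial length. Reversing the quantifiers gives $\Sigma_2^p$. If $\Pi_2^p\subseteq\Sigma_2^p$, the polynomial hierarchy collapses to its second level.

**Proposition 2 ([16], [17]).** *It is $\Pi_2^p$-complete to decide a sentence $\forall v_1,\dots,v_p\ \exists v_{p+1},\dots,v_l:\psi$, where $\psi$ is a conjunction of clauses with at most three literals each.*

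## III. Lower Bounds for the Tightness of Shannon's Inner and Outer Bounds

We use two constructions. The first turns a game into a TWC, and the second supplies the link from user 2 to user 1.

### A. A Channel Built from a Game

In the game, user 1 has a question $j\in[m]$, where $m\ge2$, and an answer $a\in\mathcal A$. User 2 has a question $s\in\mathcal S$ and an answer $b\in\mathcal B$. Each tuple $(j,a,s,b)$ either wins or loses.

For a distribution $Q$ on $\mathcal S$, let $\omega(Q)$ be the largest winning probability of a pair of functions $a(j),b(s)$ when $j$ is uniform and $s\sim Q$ is independent of $j$. Private randomization does not increase this value. Call $Q$ *no-signaling winnable* if there are distributions $G(a,b|j,s)$, for $j\in[m]$ and $s\in\operatorname{supp}Q$, which always win, whose $a$-marginal does not depend on $s$, and whose $b$-marginal does not depend on $j$.

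Fix a function $t:\mathcal S\to[1/8,1]$ and a one-way channel $V$ with input alphabet $\mathcal S\times\mathcal W$. Define a TWC $\mathsf T$ with inputs $x_1=(j,a)$ and $x_2=(s,w,b)$ as follows, using independent randomness in each step.

1. Set $Z=j$ if $(j,a,s,b)$ wins. Otherwise, draw $Z$ uniformly from $[m]$.
2. Set $Y_2=Z$ with probability $t(s)$. Otherwise, $Y_2$ is an erasure.
3. Draw $Y_1$ from $V(\cdot|s,w)$.

Clearly $\mathsf T\in\mathfrak F$. Let $\mathsf T^*$ be the extension in which user 1 has one more answer, $*$, which always wins but causes $Y_1$ to be erased. The uniform distribution on $[m]\times\{*\}$ gives $f_{x_2}$ its largest possible value $t(s)\ln m$. A capacity-achieving input of $V$, with $b$ arbitrary, maximizes every $g_{x_1}$. Thus $\mathsf T^*\in\mathfrak M$.

Write $t(Q)=\sum_sQ(s)t(s)$. Let $\Phi(Q)$ be the largest mutual information across $V$ over inputs $(S,W)$ with $S\sim Q$. For an input of $\mathsf T^*$, let $Q$ denote the distribution of $S$ and $q$ the probability of the answer $*$. The inputs of $\mathsf T$ are those with $q=0$.

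**Lemma 1.**

*(a) Every input of $\mathsf T^*$ satisfies $I_1\le t(Q)\ln m$ and $I_2\le\Phi(Q)$.*

*(b) If $Q$ is no-signaling winnable, an input of $\mathsf T$ attains both bounds. If functions $a(j),b(s)$ win with probability one under $Q$, this can be a product input with $X_1$ uniform on $\{(j,a(j)):j\in[m]\}$.*

*(c) Every product input of $\mathsf T^*$ satisfies*

$$I_1\le t(Q)\ln m-\tfrac1{96}\big(1-\omega(Q)-q\big)_+^2,\qquad I_2\le(1-q)\Phi(Q).$$

*Proof:* Given $X_2=x_2$, let $\ell(x_2)$ be the probability of losing, and let $D(x_2)$ be the divergence of the distribution of $Z$ from the uniform one. Then $H(Z|X_2=x_2)=\ln m-D(x_2)$ and $H(Z|X_1,X_2=x_2)=\ell(x_2)\ln m$. Hence

$$I(X_1;Y_2|X_2=x_2)=t(s)\,[\ln m-\delta(x_2)],\qquad \delta=\ell\ln m+D\ge0. \tag{1}$$

If $\tilde Y$ is the output of $V$ before any erasure, then

$$I_2\le H(\tilde Y|X_1)-H(\tilde Y|S,W)\le I(S,W;\tilde Y)\le\Phi(Q). \tag{2}$$

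This proves (a).

For (b), use the input $m^{-1}Q(s)P(w|s)G(a,b|j,s)$, where $P(w|s)$ attains $\Phi(Q)$. It always wins. The condition on the $b$-marginal makes the question $J$ of user 1 uniform given $X_2$, so $\delta=0$. The condition on the $a$-marginal makes $(S,W)$ independent of $X_1$, so (2) holds with equality. When $G$ is given by functions $a(j),b(s)$, this input is a product.

For (c), independence gives $I_2=(1-q)I(S,W;\tilde Y)$. To bound $I_1$, modify the distribution of user 1 in two steps. First replace $*$ by a fixed ordinary answer. Then make $J$ uniform while keeping the conditional distribution of the answer, chosen arbitrarily where it is undefined. Let $\ell'(x_2)$ be the new losing probability. The modified input is a randomized strategy, so $\mathbb E\,\ell'(X_2)\ge1-\omega(Q)$.

In the original input, $Z=J$ whenever the game is won. By Pinsker's inequality, the total variation distance of $J$ from uniform is therefore at most $\ell+\sqrt{D/2}$, for each $x_2$. Thus $\ell'\le q+2\ell+\sqrt{D/2}$, and

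$$(\ell'-q)_+^2\le8\ell^2+D\le12\,\delta,$$

since $12\ln2>8$. Average (1) over $x_2$, and use $t\ge1/8$ and Jensen's inequality. ∎

### B. A Link That Enumerates Sign Patterns

Let $n\ge2$ and $\mathcal S=\{0\}\cup([n]\times\{\pm1\})$. For $Q$ on $\mathcal S$ and $k\in[n]$, define

$$d_k=Q(k,1)-Q(k,-1),\qquad z_k=Q(k,1)+Q(k,-1),$$

$$r_k=d_k-\tfrac14z_{k-1}+8^{-k},\qquad M=\sum_{k=1}^nz_k,$$

with $d_0=z_0=0$. These are affine functions of $Q$. We identify a symbol $s$ with the point mass at $s$. Set

$$\rho=\frac{8^{-n}}4,\qquad\theta=\frac{\rho}{4n},\qquad t(Q)=\frac12+\frac{d_1-\theta M}{4}.$$

Then $t(s)\in[1/8,1]$. Also, $r_k(s)$ is one of the four numbers $8^{-k}+c$ with $c\in\{0,1,-1,-1/4\}$.

Let $\mathcal W=\{\pm1\}^3$. On input $(s,w)$, the channel $V$ draws $k$ uniformly from $[n]$. It then draws four independent signs with means $(8^{-k}+c)/2$, one for each $c$. It outputs $k$, then the sign with mean $r_k(s)/2$, and then the other three signs in a fixed order, multiplied coordinatewise by $w$. We call the pair $(V,t)$ the *counter*.

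Let $h(x)$ be the entropy of a sign with mean $x$, so that $h'(x)=-\operatorname{artanh}x$ and $h''\le-1$. The output entropy given the input is the same for every $(s,w)$. Given $k$, the first output sign has entropy $h(r_k(Q)/2)$. The other three add at most $3\ln2$, with equality when $W$ is uniform and independent of $S$. Therefore

$$\Phi(Q)=\text{const}+\frac1n\sum_{k=1}^nh\big(r_k(Q)/2\big). \tag{3}$$

At least one of the three signs multiplied by $w$ has a mean of absolute value at least $7/16$. With $W$ as above, this gives

$$\Phi(Q)\ge I(W;\tilde Y|S)\ge\ln2-h(7/16)\ge\tfrac{49}{512}>\tfrac1{11}. \tag{4}$$

We say that $Q$ *follows* $u\in\{\pm1\}^n$ if its support lies in $\{0\}\cup\{(k,u_k):k\in[n]\}$. The next lemma shows that following some pattern is always optimal, and that each pattern is forced by a suitable weighting of the two rates.

**Lemma 2.**

*(a) For every $Q$, there is a $Q'$ following some $u$ with $\Phi(Q')=\Phi(Q)$ and $t(Q')\ge t(Q)$.*

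*(b) For every $u$, there is a $\mu\in[2^{-n}/(32n),\,1/(8n)]$ with the following property. Let $F(Q)=4\mu t(Q)+\Phi(Q)$ and $F^*=\max_QF(Q)$. If $Q(k,u_k)\le\rho$ for some $k$, then $F(Q)\le F^*-\mu\theta\rho$.*

*Proof:* For $x\in\mathbb R^n$, put $x_0=0$ and

$$\hat r_k(x)=x_k-\tfrac14|x_{k-1}|+8^{-k}.$$

If $\|x\|_1\le1$, let $Q_x$ place mass $|x_k|$ on $(k,\operatorname{sign}x_k)$ and the remaining mass on $0$. It follows a pattern, and it has $d=x$, $r=\hat r(x)$, and $M=\|x\|_1$.

For any $Q$ and any $x\in\mathbb R^n$, let $\Delta=\|d(Q)-x\|_1$ and $\xi=\|r(Q)-\hat r(x)\|_1$. We claim that

$$M(Q)-\|x\|_1\ge2\Delta-4\xi. \tag{5}$$

Put $e_k=z_k-|d_k|\ge0$ and $E=\sum_ke_k$. Then

$$d_k-x_k=r_k-\hat r_k+\tfrac14\big(e_{k-1}+|d_{k-1}|-|x_{k-1}|\big).$$

Summing absolute values gives $\Delta\le\xi+(E+\Delta)/4$, that is, $E\ge3\Delta-4\xi$. Since $M(Q)=E+\|d\|_1\ge E+\|x\|_1-\Delta$, inequality (5) follows.

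For (a), solve $\hat r(x)=r(Q)$ successively for $x_1,\dots,x_n$. Then $x_1=d_1(Q)$, and (5) gives $\|x\|_1\le M(Q)\le1$. By (3), $Q'=Q_x$ has the required properties.

For (b), define

$$y_{n+1}=0,\qquad y_k=u_k\,\frac{1+y_{k+1}}2,\qquad x_k=8^{-k}y_k.$$

By downward induction, both $|y_k|$ and $1-|y_k|$ are at least $2^{k-n-1}$. Hence $u_kx_k\ge2\rho$ and $\|x\|_1<1$. Substitution gives $\hat r_k(x)=0$ for $k\ge2$, while

$$\gamma:=\hat r_1(x)=\frac{1+y_1}8\in\Big[\frac{2^{-n}}8,\ \frac14\Big].$$

Take $\mu=\operatorname{artanh}(\gamma/2)/(2n)$, which lies in the stated interval. Since $d_1=r_1-1/8$,

$$F(Q)=\text{const}+\Big[\frac1n\sum_kh(r_k/2)+\mu r_1\Big]-\mu\theta M(Q).$$

As a function of $r\in(-2,2)^n$, the bracket has zero gradient at $\hat r(x)$, and its Hessian is at most $-1/(4n)$ times the identity. Its value at $r(Q)$ is thus below its value at $\hat r(x)$ by at least $\|r(Q)-\hat r(x)\|_2^2/(8n)\ge\xi^2/(8n^2)$. Using (5) and then minimizing over $\xi$, we obtain

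$$
\begin{aligned}
F(Q_x)-F(Q)&\ge\frac{\xi^2}{8n^2}+\mu\theta(2\Delta-4\xi)\\
&\ge2\mu\theta\Delta-32n^2\mu^2\theta^2\\
&\ge\mu\theta(2\Delta-\rho).
\end{aligned}
$$

The last step uses $32n^2\mu\theta\le4n\theta=\rho$. If $Q(k,u_k)\le\rho$, then $u_kd_k\le\rho$, and so $\Delta\ge\rho$. ∎

Consider any game channel built on the counter. Given $u$, take $\mu$ and $F$ from Lemma 2(b), and put $\nu=4\mu/\ln m\in(0,1]$. By Lemma 1(a), every input satisfies $\nu I_1+I_2\le F(Q)$. By Lemma 1(c) and (4), every product input satisfies

$$\nu I_1+I_2\le F(Q)-\frac{\nu}{96}\big(1-\omega(Q)-q\big)_+^2-\frac q{11}. \tag{6}$$

### C. The Number of Input Distributions

We first show that, under (ii), a finite list can always take the place of the common maximizer.

**Theorem 1.** *A tight TWC satisfying condition (ii) of Proposition 1 has $\kappa\le2^{|\mathcal X_1|+|\mathcal X_2|}$.*

*Proof:* Write $g$ for the common function $g_{x_1}$. For nonempty $\mathcal U_1\subseteq\mathcal X_1$ and $\mathcal U_2\subseteq\mathcal X_2$, call a distribution on $\mathcal U_1$ *optimal for the pair* if, for each $x_2\in\mathcal U_2$, it maximizes $f_{x_2}$ among distributions on $\mathcal U_1$. Let $\mathcal L$ contain one such distribution for every pair that has one.

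Fix $\lambda\in(0,1)$. By tightness, a product input $P_1P_2$ attains $\sigma_O(\lambda)$. Let $\mathcal U_1$ and $\mathcal U_2$ be the supports of its factors. We claim that $P_1$ is optimal for this pair.

Otherwise, $f_{x_2}(P')>f_{x_2}(P_1)$ for some $x_2\in\mathcal U_2$ and some $P'$ on $\mathcal U_1$. Change the conditional distribution of $X_1$ given this $x_2$ to $(1-\tau)P_1+\tau P'$. By concavity, $I_1$ increases by at least $c\tau$ for some $c>0$. The new conditional distributions of $X_2$ given $X_1$ are supported on $\mathcal U_2$, lie within $O(\tau)$ of $P_2$, and average to $P_2$. On that face of the simplex, $g$ is smooth near $P_2$. The first-order terms cancel, so $I_2$ changes by $O(\tau^2)$. For small $\tau>0$, this contradicts the optimality of $P_1P_2$.

Replacing $P_1$ by the listed distribution for the same pair changes neither $I_1$ nor $I_2=g(P_2)$. The list therefore attains $\sigma_O(\lambda)$ for all $\lambda\in(0,1)$, and by continuity at the endpoints. ∎

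**Theorem 2.** *For every $n\ge2$, there is a tight TWC in $\mathfrak F$ with $|\mathcal X_1|=2n$, $|\mathcal X_2|=16n+8$, and $\kappa=2^n$. The same holds in $\mathfrak M$ with $|\mathcal X_1|=3n$. In both cases, the list size is at least $2^n$ after the users are exchanged.*

*Proof:* Use the counter with $m=n$, $\mathcal A=\{\pm1\}$, and $|\mathcal B|=1$. The game is lost exactly when $s=(j,-a)$. Let $P_u$ be uniform on $\{(j,u_j):j\in[n]\}$.

If $Q$ follows $u$, the strategy $a(j)=u_j$ always wins. By Lemmas 1(a), 2(a), and 1(b), every rectangle $\mathcal R(P)$ is then contained in some $\mathcal R(P_uP_2)$. Thus $\mathsf T$ and $\mathsf T^*$ are tight, with $\kappa\le2^n$.

Now fix $u$ and its weight $\nu$. The same lemmas show that the maximum of $\nu I_1+I_2$ is $F^*$. Consider a product input attaining it. By (6), $q=0$ and $F(Q)=F^*$. Lemma 2(b) gives $Q(k,u_k)>\rho$ for every $k$.

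Moreover, $I_1=t(Q)\ln m$. By (1), the game is never lost and $J$ is uniform. Since the inputs are independent, user 1 never sends $(k,-u_k)$, so its distribution is $P_u$. Every finite list in Definition 1 must therefore contain all $2^n$ distributions $P_u$.

Finally, since user 1 uses $P_u$ and the game is never lost, $Q$ follows $u$. It also gives positive mass to each $(k,u_k)$. Different patterns thus require different distributions of user 2 as well. ∎

### D. The Complexity of Tightness

**Theorem 3.** *TIGHTNESS is $\Pi_2^p$-complete when $\epsilon$ is given in binary. It remains so when restricted to $\mathfrak F$ or to $\mathfrak M$. In particular, deciding whether $\mathcal C_I=\mathcal C_O$ is $\Pi_2^p$-hard for rational TWCs in either class.*

*Proof:* We first prove membership. Let $N$ be the product of the four alphabet sizes. Distributions on at most $N$ points at $\ell_1$-distance $\eta\le1/2$ have entropies differing by at most $\eta\ln(N/\eta)$ [18, Theorem 17.3.3]. Each of $I_1,I_2$ is a signed sum of four entropies. Hence $\lambda$, $P$, $P_1$, and $P_2$ can be rounded to polynomially many bits while changing each weighted sum by at most $\epsilon/10$. These sums can be evaluated within $\epsilon/10$ in polynomial time.

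Consider the statement that, for all rounded $\lambda$ and $P$, there are rounded $P_1,P_2$ whose computed weighted sum is at least that of $P$ minus $\epsilon/2$. It is true if $\Gamma=0$ and false if $\Gamma\ge\epsilon$. This proves membership.

For hardness, take a sentence as in Proposition 2, with at least one clause and with truth values written as $\pm1$. Put $n=l+2$ and add existential variables $v_{n-1},v_n$. Replace each clause $C$ by the four clauses $C\vee L\vee L'$, where $L$ is a literal of $v_{n-1}$ and $L'$ is a literal of $v_n$. This does not change the truth of the sentence. Let $m$ be the new number of clauses.

We use the counter with a variant of the standard clause-variable game (see, e.g., [15]). An answer $a\in\{\pm1\}^5$ lists values for the variables of clause $j$, with spare coordinates ignored, and $b\in\{\pm1\}$. To win, $a$ must satisfy clause $j$. When $s=(k,e)$, two further requirements apply:

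- if $k\le p$, then $b=e$;
- if $v_k$ occurs in clause $j$, then $a$ gives it the value $b$.

Both $\mathsf T$ and $\mathsf T^*$ have alphabets of size $O(m+n)$ and rational entries of $O(n+\log m)$ bits. They can be written down in polynomial time.

*Every $Q$ that follows a pattern $u$ is no-signaling winnable.* Given $j$, set $v_k=u_k$ for $k\le n-2$. Choose $(v_{n-1},v_n)$ uniformly from the two assignments that make exactly one of the two added literals of clause $j$ true. Let $a$ list the resulting values, with spare coordinates equal to $1$. Let $b=v_k$ when $s=(k,u_k)$, and let $b=1$ when $s=0$. This always wins, and the distribution of $a$ does not involve $s$. The answer $b$ is uniform if $k\ge n-1$ and is determined by $s$ otherwise, so its distribution does not involve $j$.

*Suppose that the sentence is true.* Let $Q$ follow $u$, and extend $(u_1,\dots,u_p)$ to a satisfying assignment. Answering according to this assignment always wins, so $\omega(Q)=1$. By Lemmas 1(a), 2(a), and 1(b), every $\mathcal R(P)$ lies in the rectangle of a product input. Thus $\Gamma=0$ for both channels.

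*Suppose that the sentence is false.* Choose $u$ such that $(u_1,\dots,u_p)$ has no satisfying extension. Every deterministic strategy loses on some pair of questions $(j,(k,u_k))$, since otherwise the answers $b(k,u_k)$ would form such an extension. Hence, for every $Q$,

$$1-\omega(Q)\ge\frac1m\min_kQ(k,u_k). \tag{7}$$

Take $\mu$, $\nu$, and $F$ for this $u$. By Lemma 2(a), some maximizer of $F$ follows a pattern and is therefore no-signaling winnable. By Lemma 1(b), some input has $\nu I_1+I_2=F^*$.

For a product input, we bound the shortfall from $F^*$ using (6) and (7). There are three cases.

1. If $Q(k,u_k)\le\rho$ for some $k$, Lemma 2(b) gives a shortfall of at least $\mu\rho^2/(4n)$.
2. If $q\ge\rho/(2m)$, the shortfall is at least $\rho/(22m)$.
3. Otherwise $1-\omega(Q)-q\ge\rho/(2m)$, and the shortfall is at least $\mu\rho^2/(96m^2\ln m)$.

Each quantity is at least $\mu\rho^2/(96nm^3)$. Dividing by $1+\nu\le2$ to normalize the weights gives

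$$\Gamma\ge\frac{\mu\rho^2}{192\,nm^3}\ge\frac{2^{-7n-17}}{n^2m^3}.$$

Taking the last expression as $\epsilon$ completes the reduction. ∎

The gap in this reduction is exponentially small. The next theorem shows that it cannot be made inverse polynomial unless $\Pi_2^p=\mathrm{NP}$.

**Theorem 4.** *TIGHTNESS is NP-complete when $1/\epsilon$ is an integer given in unary. It remains so when restricted to $\mathfrak F$ or to $\mathfrak M$.*

*Proof:* Both $\sigma_I$ and $\sigma_O$ are Lipschitz with constant $\ln N$. Take a grid of weights with spacing $\epsilon/(10N)$. A certificate consists of one rounded product input for each weight. Since conditional entropy is concave, $I_1$ and $I_2$ are concave in the joint input. Thus $\sigma_O(\lambda)$ can be computed within $\epsilon/10$ in polynomial time by the ellipsoid method [19].

Round and evaluate as in Theorem 3, and accept if every supplied input comes within $\epsilon/2$ of the computed value of $\sigma_O$ at its weight. An accepted certificate exists when $\Gamma=0$, and none exists when $\Gamma\ge\epsilon$.

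For hardness, first consider any game with $\mathcal S=[n]$, where $n\ge2$. Take $|\mathcal W|=1$, $t\equiv1$, and $V$ noiseless, so that $\Phi(Q)=H(Q)$. Suppose that the uniform distribution $U$ is no-signaling winnable. By Lemma 1, $\mathcal C_O=[0,\ln m]\times[0,\ln n]$ for both $\mathsf T$ and $\mathsf T^*$, and both are tight if $\omega(U)=1$.

Suppose instead that $\omega(U)\le1-\eta$. For a product input, let $\tau$ be the total variation distance between $Q$ and $U$. Then $\omega(Q)\le1-\eta+\tau$. Lemma 1(c) and Pinsker's inequality give

$$\ln(mn)-I_1-I_2\ge\tfrac1{96}(\eta-\tau-q)_+^2+\max\{2\tau^2,\ q\ln n\}.$$

At least one of $\tau$, $q$, and $\eta-\tau-q$ is at least $\eta/3$. The right side is therefore at least $\eta^2/864$, and

$$\Gamma\ge\eta^2/1728. \tag{8}$$

Given a 3SAT formula, use the game of Theorem 3 with $p=0$ and with questions $k\in[n]$ for user 2. As shown there, $U$ is no-signaling winnable. If the formula is satisfiable, then $\omega(U)=1$. Otherwise $\omega(U)\le1-1/(mn)$, and (8) applies with $\epsilon=1/(1728m^2n^2)$. ∎

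## IV. Discussion and Examples

### A. Comparison with Known Conditions

By definition, tightness means that *for every* weight and input *there is* a product input that does as well. Proposition 1 has the opposite order of quantifiers. We now formalize conditions with that order, allowing real variables.

**Definition 3.** A *stable $\exists\forall$ condition* consists of a polynomial $\pi$ with positive integer coefficients and, for each rational TWC of description length $L$, a continuous function $\Psi(\alpha,\beta)$ of $\alpha,\beta\in[0,1]^{\pi(L)}$. Writing $\Lambda=\min_\alpha\max_\beta\Psi(\alpha,\beta)$, we require the following for every $k\ge1$.

1. A single algorithm, given the TWC, $k$, and $\alpha,\beta$ rounded to $\pi(L+k)$ bits, computes $\Psi(\alpha,\beta)$ within $2^{-k}$ in time polynomial in $L+k$.
2. If $\Lambda\le2^{-\pi(L+k)}$, then $\Gamma\le2^{-k}$.

A TWC *satisfies* the condition if $\Lambda\le0$.

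The second requirement says that nearly satisfying the condition implies near tightness. In particular, the condition is sufficient for tightness.

Proposition 1 has this form. Let $\alpha$ parametrize $P_1^*$, let $\beta$ parametrize $(P_1,P_2)$, and set

$$\Psi=\max\Big\{\max_{x_2}\,[f_{x_2}(P_1)-f_{x_2}(P_1^*)],\ \max_{x_1,x_1'}\,[g_{x_1}(P_2)-g_{x_1'}(P_2)]\Big\}.$$

The proof of [9, Lemma 1] gives $\Gamma\le2\Lambda$.

The entropy condition of [6, Theorem 2], with one common maximizer fixed for all inputs, also has this form. Take $\Psi$ to be the largest violation of its requirements. Its proof then loses at most $\Lambda$ in $I_1$ and $2\Lambda$ in $I_2$. Finally, a finite disjunction of stable conditions is stable: take the minimum of their functions on separate variables.

**Theorem 5.** *If a stable $\exists\forall$ condition is satisfied by every tight rational TWC in $\mathfrak F$, or by every one in $\mathfrak M$, then $\Pi_2^p=\Sigma_2^p$.*

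*Proof:* Given an instance of TIGHTNESS in the class, choose the least $k$ with $2^{-k}<\epsilon$, and put $\eta=2^{-\pi(L+k)}$. By the first requirement, an approximation $\tilde\Psi$ with error at most $\eta/2$ is computable in polynomial time from arguments rounded to polynomially many bits. Its min-max value is within $\eta/2$ of $\Lambda$.

Consider the statement that some rounded $\alpha$ has $\tilde\Psi\le\eta/2$ for all rounded $\beta$. It holds for tight channels in the class. It also implies $\Lambda\le\eta$, and hence $\Gamma<\epsilon$. The restricted problem is therefore in $\Sigma_2^p$. Theorem 3 gives $\Pi_2^p\subseteq\Sigma_2^p$, and taking complements gives equality. ∎

**Remark 1.** Theorem 2 concerns the exact capacity region. By the Lipschitz property used in Theorem 4, $O(1+\epsilon^{-1}\ln N)$ product inputs always approximate the inner bound within $\epsilon$.

### B. Examples

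**Example 1.** Take $n=2$ in Theorem 2. The channel $\mathsf T$ has $4$ inputs for user 1 and $40$ for user 2. Lemma 2 gives the following weights, shown to four decimal places.

| $u$ | $y_1$ | $\nu$ | Inputs used by user 1 |
|---|---|---|---|
| $(-1,1)$ | $-3/4$ | $0.0225$ | $(1,-1),\ (2,1)$ |
| $(-1,-1)$ | $-1/4$ | $0.0677$ | $(1,-1),\ (2,-1)$ |
| $(1,-1)$ | $1/4$ | $0.1129$ | $(1,1),\ (2,-1)$ |
| $(1,1)$ | $3/4$ | $0.1584$ | $(1,1),\ (2,1)$ |

At each weight, every product input maximizing $\nu I_1+I_2$ has $X_1$ uniform on the two listed symbols. The channel is tight, but neither user can cover the capacity region with fewer than four distributions.

**Example 2.** Let $m=2$, $\mathcal S=\{1,2\}$, and $\mathcal A=\mathcal B=\{0,1\}$. A tuple wins when $a\oplus b=(j-1)(s-1)$. Take $|\mathcal W|=1$, $t\equiv1$, and $V$ noiseless. This is the CHSH game, for which $\omega(U)=3/4$. Choosing uniformly between the two winning answer pairs is a no-signaling strategy [20].

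Thus $\mathcal C_O=[0,\ln2]^2$, while (8) gives $\Gamma>0$ for both $\mathsf T$ and $\mathsf T^*$. The first channel has no interference in one direction, and the second has a common maximizer in both.

## V. Conclusions

With both hypotheses of Proposition 1, Shannon's bounds coincide and one distribution of user 1 suffices. With either hypothesis alone, a tight channel may require exponentially many distributions, and recognizing tight channels is $\Pi_2^p$-hard. Unless the polynomial hierarchy collapses, every finite collection of stable $\exists\forall$ conditions therefore misses some tight channels.

These results concern growing alphabets and the equality of the two bounds. They do not determine whether adaptation helps on the non-tight channels constructed here. We also have not shown that exact tightness, without the gap promise, belongs to $\Pi_2^p$.

## References

[1] C. E. Shannon, "Two-way communication channels," in *Proc. 4th Berkeley Symp. Math. Stat. Probab.*, 1961, pp. 611–644.

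[2] T. S. Han, "A general coding scheme for the two-way channel," *IEEE Trans. Inf. Theory*, vol. 30, no. 1, pp. 35–44, 1984.

[3] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[4] A. Chaaban, L. R. Varshney, and M.-S. Alouini, "The capacity of injective semi-deterministic two-way channels," in *Proc. IEEE ISIT*, 2017, pp. 431–435.

[5] D. Seo, A. Chaaban, L. R. Varshney, and M.-S. Alouini, "Classes of full-duplex channels with capacity achieved without adaptation," arXiv:1908.04327.

[6] J.-J. Weng, L. Song, F. Alajaji, and T. Linder, "Sufficient conditions for the tightness of Shannon's capacity bounds for two-way channels," in *Proc. IEEE ISIT*, 2018, arXiv:1801.03163.

[7] J.-J. Weng, L. Song, F. Alajaji, and T. Linder, "Capacity of two-way channels with symmetry properties," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, pp. 6290–6313, 2019.

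[8] J.-J. Weng, F. Alajaji, and T. Linder, "Capacity of generalized discrete-memoryless push-to-talk two-way channels," arXiv:1904.01473.

[9] J.-J. Weng, F. Alajaji, and T. Linder, "A simple capacity outer bound for two-way channels and capacity approximation results," arXiv:2004.03954.

[10] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, vol. 11, 2020, arXiv:1909.02479.

[11] Y. Quek and P. W. Shor, "Quantum and superquantum enhancements to two-sender, two-receiver channels," *Phys. Rev. A*, vol. 95, 2017.

[12] K. G. Murty, "Computational complexity of parametric linear programming," *Math. Programming*, vol. 19, 1980.

[13] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Comput. Geom.*, vol. 3, no. 1, 2012.

[14] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

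[15] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," arXiv:1401.6848.

[16] L. J. Stockmeyer, "The polynomial-time hierarchy," *Theoret. Comput. Sci.*, vol. 3, pp. 1–22, 1976.

[17] C. Wrathall, "Complete sets and the polynomial-time hierarchy," *Theoret. Comput. Sci.*, vol. 3, pp. 23–33, 1976.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988, Sec. 4.3.

[20] S. Popescu and D. Rohrlich, "Quantum nonlocality as an axiom," *Found. Phys.*, vol. 24, 1994.
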